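# Sharp Phase Transition & Universal Starting Point for Best Pair Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best pair formulation of principal component pursuit fits a matrix by a rank-$r$ matrix plus a matrix with at most $s$ non-zero entries in each row and column. We locate its phase transition. Every real $n\times n$ matrix is fitted exactly once $s\ge (n-r)^2/n+10$, and almost none is when $s<(n-r)^2/n$. For proportional rank and any sparsity fraction above this threshold, the accelerated proximal gradient method decomposes every normalized input from a single starting point, at a linear rate independent of $n$. When the sparsity fraction is a small distance $\Delta$ below the threshold, the worst-case relative error is $\exp(-\Theta(1/\Delta))$.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\le n$. Principal component pursuit (PCP) asks for a decomposition $A=L+S$ with $L$ of low rank and $S$ sparse. Its best known surrogate is the convex program
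$$\min_{L,S}\ \|S\|_{\ell_1}+\lambda\|L\|_\star\quad\text{subject to}\quad L+S=A \tag{1}$$
of Chandrasekaran et al. (2011) and Candès et al. (2011). Non-convex methods constrain the rank directly (Zhou and Tao, 2011; Netrapalli et al., 2014; Yi et al., 2016).

Call a matrix, or a set of positions, *$\alpha$-sparse* if it has at most $\alpha n$ non-zero entries in each row and at most $\alpha m$ in each column. Dutta et al. (2019a) posed PCP as the search for a common point of
$$\mathcal X=\{(S,L):S+L=A\},\qquad \mathcal Y=\{(S,L):\operatorname{rank}L\le r,\ S\text{ is }\alpha\text{-sparse}\}.$$
Dutta et al. (2019b) relaxed this to the *best pair* problem of minimizing the distance between the two sets, which amounts to
$$\min_{(S,L)\in\mathcal Y}\ \|A-L-S\|_F. \tag{2}$$
They solve (2) by an inertial proximal gradient method. They show that bounded iterates converge to a critical point, and to a global minimizer if started near one. They also draw phase transition diagrams over the whole square of values of $(r/m,\alpha)$, where a run succeeds if its relative residual is below a tolerance $\epsilon$.

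Existing theory covers little of this square. Deterministic recovery theorems assume a planted incoherent solution and $\alpha=O(1/r)$. They do not say where a small residual stops being evidence of structure. Nor do they apply to compression, where (2) is used on matrices with no planted solution (Makni et al., 2026).

The underlying question is one of *matrix rigidity*. Valiant (1977) showed that $(n-r)^2$ changes bring any $n\times n$ matrix to rank $r$, and that generic matrices need that many. His changes fill one $(n-r)\times(n-r)$ block. For the row-and-column version, called regular rigidity by Dvir and Liu (2019), this gives $n-r$ changes per row and column. We know of no better earlier bound valid for all matrices. Counting parameters only gives the lower bound $(n-r)^2/n$.

Closing this gap is a non-linear problem, and parameter counts can fail for such problems. In matrix completion, real data can need more than the generic rank on an open set, and special data can need twice that rank (Bernstein et al., 2020). The general argument of Blekherman and Teitler (2015) passes from generic data to all data by doubling the rank, which here does not improve on $n-r$.

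### 1.1 Formulation and Contributions

For $\epsilon\ge0$, let $s_\epsilon(n,r)$ be the least $s$ such that every $A\in\mathbb R^{n\times n}$ satisfies
$$\boxed{\ \|A-L-S\|_F\le\epsilon\|A\|_F\ }$$
for some $L$ of rank at most $r$ and some $S$ with at most $s$ non-zero entries in each row and column. Our contributions are the following.

- **The exact threshold.** For all $n$ and $r$, the value $s_0(n,r)$ lies between $(n-r)^2/n$ and $(n-r)^2/n+10$. The result extends to rectangular matrices, and one support serves all data.
- **The threshold at a tolerance.** For $r=\lfloor\rho n\rfloor$, a tolerance $\epsilon$ lowers the critical sparsity fraction from $(1-\rho)^2$ by $\Theta(1/\log(1/\epsilon))$. Our upper and lower constants are asymptotically equal as $\rho\to0$.
- **Convergence for all data.** Above the threshold, the method of Dutta et al. (2019b) reaches an exact decomposition from a starting point that does not depend on the normalized data. For $\rho<1/2$ we also determine exactly when all local minimizers of (2) are exact decompositions.

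All constructions start from a *cancelling pair* $(-L,L)$, where $L$ is both sparse and of low rank. Such pairs are known as the cause of ill-posedness in PCP (Kumar et al., 2014; Tanner et al., 2019). We use them to make the problem linear, so that different unbalanced supports can be mixed into a balanced one.

The principle that a decomposition of zero with surjective differential yields a decomposition of every point is stated by Buczyński and Michałek (2026). They use it to find the asymptotic maximal rank of three-way tensors, and theirs is the closest work in method.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathcal P$ for projections. A *line* is a row or a column. The space of matrices supported on $E$ is $\mathbb R^E$, and $U_B$ consists of the rows of $U$ indexed by $B$. For $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$, let
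$$T(U,V)=\{UC^\top+DV^\top: C\in\mathbb R^{n\times r},\ D\in\mathbb R^{m\times r}\}.$$
For factors of full rank, this is the tangent space to the rank-$r$ matrices at $UV^\top$. The function $\mathsf H$ is the binary entropy in nats, and $\mathrm{TV}$ is total variation distance.

## 2 The phase transition

### 2.1 Exact decomposition

The rank-$r$ matrices have codimension $\sigma mn$, where $\sigma=(1-r/m)(1-r/n)$.

**Theorem 1 (Exact threshold).** *Let $1\le r<m\le n$.*

*(i) If $\alpha<\sigma$, the infimum in (2) is positive for almost every $A$.*

*(ii) If $\alpha\ge\sigma+10/m$, there is an $\alpha$-sparse set $E$ such that every $A\in\mathbb R^{m\times n}$ equals $L+S$ with $\operatorname{rank}L\le r$ and $S\in\mathbb R^E$.*

*In particular,*
$$\frac{(n-r)^2}{n}\le s_0(n,r)\le\frac{(n-r)^2}{n}+10 .$$

**Remark 1.**

- Eleven changes per line bring any $n\times n$ matrix to rank at most $n-\lfloor\sqrt n\rfloor$. The block construction gives rank $n-11$.
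- The theorem and its proof also hold over $\mathbb C$.

### 2.2 Approximate decomposition

Fix $\rho\in(0,1)$. Let $\underline\alpha_\epsilon$ and $\overline\alpha_\epsilon$ be the lower and upper limits of $s_\epsilon(n,\lfloor\rho n\rfloor)/n$ as $n\to\infty$. With $\tau=2\rho-\rho^2$, define
$$\kappa_-=\max_{\rho\le\theta\le1}2\theta(1-\theta)\mathsf H(\rho/\theta),\qquad \kappa_+=\mathsf H(\tau)+\tau\log(8e).$$

**Theorem 2 (Threshold at a tolerance).**

*(i) For every $\epsilon\in(0,1)$, we have $\overline\alpha_\epsilon\le\max\{(1-\rho)^2-\epsilon^2,\,0\}$.*

*(ii) As $\epsilon\to0$,*
$$(1-\rho)^2-\frac{\kappa_++o(1)}{\log(1/\epsilon)}\ \le\ \underline\alpha_\epsilon\ \le\ \overline\alpha_\epsilon\ \le\ (1-\rho)^2-\frac{\kappa_--o(1)}{\log(1/\epsilon)} .$$

**Remark 2.**

- With no sparse part, the worst squared relative error tends to $1-\rho$, by the Eckart–Young theorem. By (i), an arbitrarily small positive $\alpha$ lowers it to at most $(1-\rho)^2$.
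- By (ii), at $\alpha=(1-\rho)^2-\Delta$ the worst relative error for large $n$ is $\exp(-\Theta(1/\Delta))$ as $\Delta\to0$.
- Both $\kappa_-$ and $\kappa_+$ equal $(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$; for $\kappa_-$, take $\theta=1/\log(1/\rho)$. We do not determine the constant for fixed $\rho$.

## 3 The accelerated scheme above the threshold

In this section $m=n$. We use the method of Dutta et al. (2019b) with constant and equal inertial parameters.

> **Algorithm 1.** Choose $\gamma>0$, $a\in[0,1)$ and $Y_0=Y_{-1}\in\mathcal Y$. Repeat
> $$Z_k=Y_k+a(Y_k-Y_{k-1}),\qquad Y_{k+1}=\mathcal P_{\mathcal Y}\big(Z_k-\gamma(Z_k-\mathcal P_{\mathcal X}Z_k)\big).$$

Their experiments replace the sparse projection by a cheaper rule, which keeps an entry if it is among the $\lfloor\alpha n\rfloor$ largest in magnitude in both its row and its column. Our results cover both versions.

### 3.1 Linear convergence for all data

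For $\lambda\in(0,1)$, let $q_0$ be the maximum of $a$ and of the moduli of the roots of
$$z^2-(1+a)\mu z+a\mu,\qquad \mu\in[1-\gamma,\,1-\gamma\lambda]. \tag{3}$$

**Theorem 3 (Universal starting point).** *Fix $\rho,\alpha\in(0,1)$ with $\alpha>(1-\rho)^2$, and let $r=\lfloor\rho n\rfloor$. There is $\lambda\in(0,1)$ such that, for all large $n$, some $\alpha$-sparse matrix $\bar L$ of rank $r$ has the following property.*

*Let $0<\gamma<(2+2a)/(1+2a)$. Then $q_0<1$. For each $q\in(q_0,1)$ there are $\xi_0$, and a constant $C$ independent of $n$, such that for all $\xi\ge\xi_0$ and **every** $A$ with $\|A\|\le1$, Algorithm 1 started at $Y_0=\xi(-\bar L,\bar L)$ converges to a point $Y^\star\in\mathcal X\cap\mathcal Y$, and*
$$\|Y_k-Y^\star\|\le Cq^k\|A\|\qquad\text{for all }k\ge0 .$$

**Remark 3.**

- By Theorem 1(i), the threshold $(1-\rho)^2$ cannot be lowered.
- The admissible parameters include $\gamma=1.1$, $a=1/2$, which Dutta et al. (2019b) found most reliable. For $\gamma=1$, taking $a=0$ gives $q_0=1-\lambda$, while $a=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}$ gives $q_0=1-\sqrt\lambda$.
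- The limit is within distance $C$ of $Y_0$, so it can be arbitrarily far from a planted pair. Above the threshold, a zero residual therefore does not certify recovery.
- The starting point is specially constructed, and $\xi_0$ may grow with $n$. We claim nothing about random starts.

### 3.2 Local minimizers

Some choice of starting point is needed, as a second threshold shows.

**Theorem 4 (Landscape).** *Let $1\le r<n$ and $s=\lfloor\alpha n\rfloor$.*

*(i) If $r+s\ge n$, then for every $A$, every local minimizer of (2) has zero residual.*

*(ii) If $r+s<n$ and $r+1\le n/2$, then for some $A$ there is a local minimizer with positive residual. It is a fixed point of Algorithm 1 for all $\gamma\le2$.*

For $\rho<1/2$ and large $n$, the diagram thus has three phases.

| Sparsity fraction | Exact decomposition | Local minimizers |
|---|---|---|
| $\alpha<(1-\rho)^2$ | for almost no $A$ | can be inexact |
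| $(1-\rho)^2<\alpha<1-\rho$ | for every $A$ | can be inexact |
| $\alpha>1-\rho$ | for every $A$ | always exact |

All proofs are in the supplementary material.

## References

M. Akçakaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. *IEEE Trans. Signal Process.*, 56, 2008.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

D. I. Bernstein, G. Blekherman, and R. Sinn. Typical and generic ranks in matrix completion. *Linear Algebra Appl.*, 585, 2020.

G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 362, 2015.

J. Buczyński and M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 58, 2011.

V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21, 2011.

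Y. Colin de Verdière. Sur un nouvel invariant des graphes et un critère de planarité. *J. Combin. Theory Ser. B*, 50, 1990.

P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 59, 2013.

A. Dutta, F. Hanzely, and P. Richtárik. A nonconvex projection method for robust PCA. *AAAI*, 2019a.

A. Dutta, F. Hanzely, J. Liang, and P. Richtárik. Best pair formulation & accelerated scheme for non-convex principal component pursuit. arXiv:1905.10598, 2019b.

Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334, 2019.

I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.*, 63, 1987.

T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32, 2012.

A. Kumar, S. V. Lokam, V. M. Patankar, and J. Sarma. Using elimination theory to construct rigid matrices. *Comput. Complexity*, 23, 2014.

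T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.

A. S. Lewis and J. Malick. Alternating projections on manifolds. *Math. Oper. Res.*, 33, 2008.

M. Makni, X. Meng, and R. Mazumder. 3BASiL: an algorithmic framework for sparse plus low-rank compression of LLMs. arXiv:2603.01376, 2026.

P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NIPS*, 2014.

P. Pudlák and V. Rödl. Some combinatorial-algebraic problems from complexity theory. *Discrete Math.*, 136, 1994.

J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of Robust PCA and matrix completion. *SIAM J. Math. Data Sci.*, 1, 2019.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

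X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.

T. Zhou and D. Tao. GoDec: randomized low-rank and sparse matrix decomposition in noisy case. *ICML*, 2011.

J. Ziv. On universal quantization. *IEEE Trans. Inform. Theory*, 31, 1985.

# Supplementary Material

Sections A to D prove Theorems 1 to 4 in order.

## A Proof of the exact threshold

Part (ii) of the first lemma is the criterion of Buczyński and Michałek (2026) in our setting.

**Lemma A.1.** *Let $E$ contain the support of $UV^\top$, and let $\mathcal C=\{L+S:\operatorname{rank}L\le r,\ S\in\mathbb R^E\}$.*

*(i) The closure of $\mathcal C$ contains $T(U,V)+\mathbb R^E$.*

*(ii) If $T(U,V)+\mathbb R^E=\mathbb R^{m\times n}$, then $\mathcal C=\mathbb R^{m\times n}$.*

*Proof.* For (i), let $\xi\to\infty$ in
$$(\xi U+D/\xi)(\xi V+C/\xi)^\top-\xi^2UV^\top=UC^\top+DV^\top+DC^\top/\xi^2 .$$
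For (ii), the map $(U',V',S)\mapsto U'V'^\top+S$, with $S\in\mathbb R^E$, vanishes at $(U,V,-UV^\top)$ and has surjective derivative there. So its image $\mathcal C$ contains a ball around $0$. Since $\mathcal C$ is a cone, it is the whole space. ∎

**Lemma A.2.** *If the square matrices $U_B$ and $V_{B'}$ are invertible, then $T(U,V)\oplus\mathbb R^{B^c\times B'^c}=\mathbb R^{m\times n}$. In particular, an element of $T(U,V)$ can be prescribed freely on the rows $B$ and the columns $B'$.*

*Proof.* The quotient by $T(U,V)$ is $(\mathbb R^m/\operatorname{range}U)\otimes(\mathbb R^n/\operatorname{range}V)$. The coordinate vectors indexed by $B^c$ and by $B'^c$ give bases of the two factors. ∎

The next lemma is the rounding argument of Beck and Fiala (1981), run inside a matroid polytope as in Király et al. (2012). We use the fact that every edge of a matroid base polytope is parallel to a difference of two coordinate vectors (Gelfand et al., 1987).

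**Lemma A.3.** *Let $x$ lie in the base polytope of a matroid, and let $\mathcal F$ be a family of sets covering each element at most twice. Some base $E$ satisfies $|E\cap F|<\sum_{e\in F}x_e+4$ for all $F\in\mathcal F$.*

*Proof.* Suppose the current point lies in the relative interior of a face of dimension $d\ge1$. The directions of this face are spanned by $d$ edge directions, so at most $2d$ coordinates vary on it. The remaining coordinates are $0$ or $1$.

Hence at most $4d/5<d$ sets in $\mathcal F$ contain five or more fractional coordinates. Move within the face, preserving the sums over these sets, until a smaller face is reached. Repeat until the point is a vertex.

Integral coordinates never change. The sum over each $F$ is preserved until $F$ has at most four fractional coordinates, and afterwards it grows by less than $4$. ∎

*Proof of Theorem 1.* If $\alpha<\sigma$, the sums $L+S$ form a semi-algebraic set of dimension at most $(1-\sigma+\alpha)mn<mn$. Its closure has the same dimension, which proves (i).

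**A sparse matrix of rank $r$.** Let $U_{il}=1$ if the intervals $(\frac{i-1}m,\frac im)$ and $(\frac{l-1}r,\frac lr)$ meet, and $U_{il}=0$ otherwise. Define $V$ likewise, with $n$ in place of $m$. Let $E_0$ be the support of $UV^\top$.

Each interval of length $1/m$ or $1/n$ meets at most two consecutive intervals of length $1/r$. So $E_0$ has at most $2n/r+2$ entries per row and at most $2m/r+2$ per column.

**A balanced fractional base.** The bipartite graph of the non-zero entries of $U$ is a forest. Indeed, if the intersections are listed from left to right, each involves an interval not seen before.

For $\theta$ uniform in $(0,1)$, the points $(l-\theta)/r$, $l\in[r]$, almost surely lie in $r$ distinct intervals of length $1/m$. Let $B$ be the set of their indices. Each $i$ belongs to $B$ with probability $r/m$. The matrix $U_B$ has unit diagonal, and a forest has at most one perfect matching, so $\det U_B=1$. Draw $B'$ for $V$ independently in the same way.

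Consider the matroid on $[m]\times[n]$ represented by the coordinate matrices modulo $T(U,V)$. By Lemma A.2, $B^c\times B'^c$ is a base, and it contains each position with probability $\sigma$. So the constant vector $\sigma$ lies in the base polytope.

**Rounding.** Apply Lemma A.3 to the lines with the positions of $E_0$ removed. This gives a base $E_1$. Put $E=E_0\cup E_1$.

A row with $f$ entries in $E_0$ has fewer than
$$\sigma(n-f)+4+f=\sigma n+(1-\sigma)f+4$$
entries in $E$. Since $1-\sigma\le\min\{1,2r/m\}$, this is at most $\sigma n+4n/m+6\le(\sigma+10/m)n$. Similarly, each column has fewer than $\sigma m+10$ entries in $E$. Lemma A.1(ii) now gives (ii). ∎

## B Proof of the threshold at a tolerance

The upper bounds use a matrix $U\in\mathbb R^{b\times c}$, with $c=\lfloor\rho b\rfloor-1$, in which any $c$ rows are independent. Put $p=\lfloor n/b\rfloor$ and $\mathbf U=I_p\otimes U$. Three facts will be used.

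- A $pb\times pb$ matrix lies in $T(\mathbf U,\mathbf U)$ exactly when each of its $b\times b$ blocks lies in $T(U,U)$.
- The matrix $\mathbf U\mathbf U^\top$ has at most $b$ non-zero entries per line. So Lemma A.1(i) approximates any element of $T(\mathbf U,\mathbf U)$ arbitrarily well, at a cost of rank $pc\le\rho n-n/b$ and $b$ entries per line.
- The last $n-pb$ rows and columns of $A$ can be absorbed at a cost of rank $2b$.

### B.1 Part (i)

Let $\alpha'>\max\{(1-\rho)^2-\epsilon^2,0\}$. For large $b$, choose $E_0\subseteq[b-c]^2$ with
$$|E_0|<\alpha'b^2\qquad\text{and}\qquad (b-c)^2-|E_0|<\epsilon^2b^2.$$
Enumerate $\mathbb Z_b^2$. In block $(u,v)$, place the translate of $E_0$ by element number $u+v \bmod b^2$. The resulting set $E$ has $|E_0|n/b^2+O(1)$ entries per line. By Lemma A.2, the space $T(\mathbf U,\mathbf U)+\mathbb R^E$ has codimension less than $\epsilon^2(pb)^2$.

Apply independent uniform signed permutations to the rows and to the columns of the leading $pb\times pb$ part of $A\ne0$. Its entries become uncorrelated, with equal second moments. Its expected squared distance to the space above is therefore less than $\epsilon^2\|A\|^2$. Choose permutations that achieve this, apply Lemma A.1(i), and undo the permutations. ∎

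### B.2 Part (ii), upper bound

We use the freedom to choose the support in order to match a few extra entries approximately. Counting supports is the usual measure of this freedom in sparse approximation (Akçakaya and Tarokh, 2008). To keep every line balanced, we need a soft covering statement, in the sense of Cuff (2013).

For $U\in\mathbb R^{t\times c}$, define a law $\mu_U$ on $\mathbb R^t$ as follows. Draw a uniform set $G\subseteq[t]$ of size $c+h$. Then draw a standard Gaussian vector $x$ conditioned on
$$\operatorname{dist}(x_G,\operatorname{range}U_G)\le\delta. \tag{4}$$

**Lemma B.1.** *Fix $h\ge1$. Let $t\to\infty$, $c/t\to\beta\in(0,1)$ and $\delta\to0$, with $\delta^h\binom t{c+h}\ge e^{\Omega(t)}$. If $U$ has independent standard Gaussian entries, then $\mathbb E\,\mathrm{TV}(\mu_U,\mathcal N(0,I_t))\to0$.*

*Proof.* Let $F_G$ be the $h$-dimensional space of vectors in $\ker U^\top$ supported on $G$. Event (4) is $\|\mathcal P_{F_G}x\|\le\delta$. Its probability $\omega\asymp\delta^h$ depends on neither $G$ nor $U$.

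Let $\omega_{G,G'}$ be the probability, given $U$, that (4) holds for both $G$ and $G'$. The density of $\mu_U$ with respect to the Gaussian law has second moment $\mathbb E_{G,G'}\,\omega_{G,G'}/\omega^2$, where $G,G'$ are independent and uniform.

Write $\operatorname{sn}(F,F')$ for the product of the sines of the principal angles between two subspaces. In orthonormal coordinates, the two projections of $x$ have joint density at most $(2\pi)^{-h}/\operatorname{sn}(F_G,F_{G'})$. Hence
$$\frac{\omega_{G,G'}}{\omega^2}\le\min\Big\{\frac1\omega,\ \frac{1+o(1)}{\operatorname{sn}(F_G,F_{G'})}\Big\}. \tag{5}$$
Put $j=|G\setminus G'|$. Pairs with $j\le h+1$ contribute at most $t^{O(1)}/\big(\omega\binom t{c+h}\big)=o(1)$.

For the other pairs, realize the uniformly random space $\ker U^\top$ as the range of a $t\times(t-c)$ standard Gaussian matrix $\Gamma$ with rows $g_i$. Then $F_G=\Gamma W_G$, where $W_G=\{g_i:i\notin G\}^\perp$.

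Given the rows outside $G\cup G'$, the spaces $W_G$ and $W_{G'}$ are independent uniform $h$-dimensional subspaces of a space of dimension $h+j$. So $\operatorname{sn}(W_G,W_{G'})^2$ has Wilks' distribution: it is distributed as a product of independent $\mathrm{Beta}(\frac{j-i+1}2,\frac h2)$ variables, $i\in[h]$. For $j\ge h+2$ this gives
$$\mathbb E\operatorname{sn}(W_G,W_{G'})^{-2}=\prod_{i=1}^h\frac{j-i-1+h}{j-i-1}\le(h+1)^h .$$
With probability $1-o(1)$, the condition number of $\Gamma$ is at most a constant $C$. Call this event $\mathcal G$. On it, $\operatorname{sn}(F_G,F_{G'})\ge C^{-2h}\operatorname{sn}(W_G,W_{G'})$. So the second term in (5) is uniformly integrable on $\mathcal G\cap\{j\ge h+2\}$.

This term also tends to $1$ in probability. To see this, let $Q,Q'$ be orthonormal bases of $W_G,W_{G'}$. We have $j\to\infty$ in probability, so $Q^\top Q'\to0$. The rows indexed by $G$ are independent of $Q$, and those indexed by $G\cap G'$ are independent of $(Q,Q')$. By the law of large numbers, in probability,
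$$(\Gamma Q)^\top\Gamma Q=(c+h)(I+o(1)),\qquad (\Gamma Q)^\top\Gamma Q'=\sum_{i\in G\cap G'}Q^\top g_ig_i^\top Q'=o(t).$$
The first estimate also holds for $Q'$, so all principal angles tend to $\pi/2$.

Thus the second moment of the density, integrated over $\mathcal G$, is at most $1+o(1)$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Parameters.** Fix $h\ge1$ and $\theta\in(\rho,1)$. Put $\ell=\log(1/\epsilon)$ and
$$b=\Big\lceil\frac{(h+1)\ell}{\theta\,\mathsf H(\rho/\theta)}\Big\rceil,\qquad t=\lfloor\theta b\rfloor,\qquad \delta=\epsilon b^{-7}.$$
From here on, $o(1)$ refers to $\epsilon\to0$. We have $\delta^h\binom t{c+h}=e^{(1+o(1))\ell}$, so Lemma B.1 applies.

For a $c$-set $B\subset[b]$ and $j\notin B$, let $z_{B,j}$ be the vector in $\ker U^\top$ that is supported on $B\cup\{j\}$ and has $j$-th entry $1$. For Gaussian $U\in\mathbb R^{b\times c}$, it spans a uniformly random line in $\mathbb R^{c+1}$. So $\Pr(\|z_{B,j}\|>b^3)=O(b^{-5/2})$.

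By Markov's inequality, we can fix $U$, with any $c$ rows independent, such that:

- (a) the average of $\mathrm{TV}(\mu_{U_I},\mathcal N(0,I_t))$ over $t$-sets $I$ is $o(1)$;
- (b) uniformly in $j$, the proportion of sets $B\not\ni j$ with $\|z_{B,j}\|>b^3$ is $o(1)$.

**One block.** Given $A_0\in\mathbb R^{b\times b}$, let $X=A_0+b^4N$ with $N$ standard Gaussian. This noise is a subtractive dither, as in Ziv (1985), and the low-rank part will remove it. Independently, draw two uniform nested pairs $B\subset I$ and $B'\subset J$ of subsets of $[b]$, of sizes $c$ and $t$.

For a column $j\notin J$, put $z=z_{B',j}$ and $x=X_Iz/(b^4\|z\|)$. Given the four sets, $x$ is Gaussian with identity covariance, and its mean has norm at most $\|A_0\|/b^4$. Couple $x$ maximally with a sample of $\mu_{U_I}$, and let $G_j\subset I$ be the set that generated this sample. Given the four sets, $G_j$ is *exactly* uniform among the subsets of $I$ of size $c+h$.

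Call $j$ *good* if $\|z\|\le b^3$ and $(x,G_j)$ satisfies (4). If $j$ is not good, delete $h$ uniformly random elements from $G_j$, so that the distance in (4) becomes zero. By (a) and (b), if $\|A_0\|\le b^3$ then each $j\notin J$ is good with probability $1-o(1)$.

Treat the rows $i\notin I$ symmetrically, obtaining sets $G^i\subset J$. The *matched set* is
$$\Omega=(B\times J)\cup(I\times B')\cup\bigcup_{j\notin J}(G_j\times\{j\})\cup\bigcup_{i\notin I}(\{i\}\times G^i).$$

We claim that some $Z=UC^\top+DU^\top$ satisfies
$$\|\mathcal P_\Omega(X-Z)\|^2\le2b\epsilon^2. \tag{6}$$
By Lemma A.2, choose $C_J$ and $D_I$ so that $Z=X$ on $(B\times J)\cup(I\times B')$. For $j\notin J$, column $j$ of $(X-Z)_I$ then equals
$$(X-Z)_Iz=b^4\|z\|\,x-U_IC^\top z.$$
Row $j$ of $C$ is still free, so $C^\top z$ is arbitrary. We can therefore make the error on $G_j$ at most $b^7\delta=\epsilon$. The rows $i\notin I$ are handled in the same way through the free rows of $D$, and these choices do not interact. This proves (6).

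Before the deletions, $|\Omega|=c(2b-c)+2h(b-t)$, and all positions are equally likely to lie in $\Omega$. A given row loses $h$ entries if it is not good. It loses one entry with probability at most $h/(c+h)$ for each column that is not good.

So if $\|A_0\|\le b^3$, the expected number of unmatched entries in any given line is at most
$$(b-c)^2/b-2h(1-\theta)+o(1). \tag{7}$$
For arbitrary $A_0$, the same bound holds with $O(1)$ in place of $o(1)$.

**All blocks.** Normalize so that $\|A\|=n$. Set to zero the last $n-pb$ rows and columns, and every line of squared norm above $b^2n$. This subtracts a matrix of rank at most $2b+2n/b^2$. Each block row and block column now has at most $n/b^3$ blocks of norm above $b^3$. These blocks change the average of (7) by $o(1)$.

Let $M=\lceil\sqrt p\,\rceil$, and take independent dithers $N_0,\dots,N_{M-1}$. Run the construction in block $(u,v)$ with the dither $N_{u+v\bmod M}$ and otherwise independent randomness. The full dither matrix has at most $Mb$ distinct rows, and hence rank at most $Mb$.

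The number of unmatched entries in a line is a sum of $M$ independent variables with values in $[0,b\lceil p/M\rceil]$. By Hoeffding's inequality, it exceeds its mean by $n^{0.9}$ with probability $e^{-\Omega(n^{0.3})}$. For large $n$, fix an outcome in which this happens in no line.

Put the unmatched entries of $X-Z$ into $S$. Put the subtracted lines and the negative of the dither into $L$. Approximate the block matrix $Z\in T(\mathbf U,\mathbf U)$ by Lemma A.1(i).

By (6), the squared error before this last approximation is at most $2bp^2\epsilon^2<\epsilon^2n^2$. For large $n$, the rank is at most
$$\rho n-n/b+2n/b^2+(M+2)b\le\lfloor\rho n\rfloor .$$
Since $(1-c/b)^2\le(1-\rho)^2+4/b$, bound (7) gives, for small $\epsilon$,
$$\overline\alpha_\epsilon\le(1-\rho)^2-\frac{2h(1-\theta)-5}{b}.$$
Substitute the value of $b$, let $\epsilon\to0$ and then $h\to\infty$, and optimize over $\theta$. This gives the constant $\kappa_-$. ∎

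### B.3 Part (ii), lower bound

We count sign patterns, as Pudlák and Rödl (1994) did for rigidity. The theorem of Warren (1968) states that $K\ge d$ real polynomials of degree at most $2$ in $d$ variables take at most $(8eK/d)^d$ sign patterns with no zero.

Let $s=s_\epsilon(n,r)$, $d=r(2n-r)$ and $M=\lfloor1/(\epsilon\ell)\rfloor$. Every $A\in[M]^{n\times n}$ has a fit whose residual has norm at most $n/\ell$. At most $4n^2/\ell^2$ entries of this residual have magnitude $1/2$ or more. So $|A_{ij}-L_{ij}|<1/2$ on at least
$$W=\lceil n^2-sn-4n^2/\ell^2\rceil$$
positions. If $W\le d$, then $s/n\ge1-d/n^2-4/\ell^2$, which suffices. Assume now that $W>d$.

Every matrix of rank at most $r$ is $UV^\top$, where some $r$ rows of $U$ form the identity. This gives at most $2^n$ quadratic parametrizations, each in $d$ variables. On the $W$ positions, $A$ is determined by the signs of the polynomials $L_{ij}-l-\frac12$, $l\in[M]$, and none of these vanishes. Hence
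$$M^{n^2}\le\binom{n^2}{W}\,2^n\,(8eWM/d)^d\,M^{n^2-W}.$$
Any limit point $w\ge\tau$ of $W/n^2$ therefore satisfies
$$(w-\tau)\log M\le\mathsf H(w)+\tau\log(8ew/\tau).$$
The right side is bounded and $\log M=(1+o(1))\ell$. So $w\to\tau$ as $\epsilon\to0$, and then $w-\tau\le(\kappa_++o(1))/\ell$. Since $s/n\ge1-W/n^2-4/\ell^2$ and $1-\tau=(1-\rho)^2$, the bound follows. ∎

## C Proof of linear convergence

**A well-conditioned cancelling pair.** Choose integers $1\le c<b$ with
$$\frac cb<\rho,\qquad (1-\rho)\frac{(b-c+1)^2}{b(b-c)}<\alpha .$$
This is possible with $b$ large and $c/b$ close to $\rho$. Let $p=\lceil(n-r)/(b-c)\rceil$, so that $pb\le n$ for large $n$. Put $c'=c+p(b-c)-(n-r)$, which lies in $[c,b)$.

Let $\mathcal V_j\subset\mathbb R^b$ consist of the values at $1,\dots,b$ of the polynomials of degree less than $j$. Let $P$ be the orthogonal projection onto the $r$-dimensional space
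$$\mathcal V=\mathcal V_{c'}\oplus\mathcal V_c^{\oplus(p-1)}\oplus\mathbb R^{n-pb}.$$
For each $u$, prescribing $c-1$ roots gives a vector $x_u\in\mathcal V_c$ with support $\{u,\dots,u+b-c\}\bmod b$.

Let $L_1$ have block $(u,v)$ equal to $x_vx_u^\top$ for $u,v\le p$, and let it vanish elsewhere. Call its support $E_1$. Since $L_1=PL_1P$, for all but finitely many $\zeta$ the matrix $L_2=L_1+\zeta P$ has row and column space $\mathcal V$, and its support $E_2$ contains $E_1$. Each line of $E_2$ has at most $\lceil p/b\rceil(b-c+1)^2+b$ entries, which is at most $\alpha n$ for large $n$.

The projection onto the tangent space $T$ at $L_2$ is $\mathcal P_TX=X-(I-P)X(I-P)$. So $\mathcal P_T+\mathcal P_{E_1}$ acts on each $b\times b$ block separately, and it is the identity on the remaining entries.

This operator is positive definite on each block. A matrix in its kernel lies in $\mathcal V_c^\perp\otimes\mathcal V_c^\perp$ and vanishes on a product of two sets of size $b-c+1$. A non-zero vector in $\mathcal V_c^\perp$ has more than $c$ non-zero entries, so restriction to either set is injective. The matrix is therefore zero.

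Only finitely many block operators occur as $n$ varies. Hence $\mathcal P_T+\mathcal P_{E_1}\succeq4\lambda I$ for some $\lambda\in(0,1)$ independent of $n$.

**Filling the support.** Extend $E_2$ to an inclusion-maximal $\alpha$-sparse set $E$. Since $T+\mathbb R^{E_2}$ is the whole space, restriction to the complement of $E_2$ is a submersion on the rank-$r$ manifold at $L_2$. This is the argument familiar from the strong Arnold property (Colin de Verdière, 1990).

So there is a rank-$r$ matrix $\bar L$, arbitrarily close to $L_2$, whose support is exactly $E$. Let $\bar T$ be the tangent space at $\bar L$. We take $\bar L$ close enough that
$$\lambda I\preceq\mathcal B:=\tfrac12(\mathcal P_E+\mathcal P_{\bar T})\preceq I .$$

Every position outside $E$ lies in a line whose budget is exhausted. So near $-\bar L$, the exact sparse projection and the cheaper rule both equal $\mathcal P_E$. The rank projection is $C^1$ near $\bar L$, with derivative $\mathcal P_{\bar T}$ at $\bar L$ (Lewis and Malick, 2008).

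Put $\Pi=\operatorname{diag}(\mathcal P_E,\mathcal P_{\bar T})$. For each $\eta>0$ there is therefore $\varrho>0$ such that
$$\|\mathcal P_{\mathcal Y}(Y+W)-Y-\Pi W\|\le\eta\|W\| \tag{8}$$
whenever $Y\in\mathcal Y$ and both $Y$ and $Y+W$ are within $\varrho$ of $(-\bar L,\bar L)$. By homogeneity, (8) holds within distance $\xi\varrho$ of $Y_0$.

**The recursion.** We linearize as Dutta et al. (2019b) do. Solutions are not isolated here, so we follow the residual, as in the transversal setting of Lewis and Malick (2008). Define
$$J(S,L)=(S+L)/\sqrt2,\qquad R_k=JY_k-A/\sqrt2,\qquad D_k=Y_k-Y_{k-1}.$$
Then $JJ^*=I$, $J\Pi J^*=\mathcal B$ and $R_{-1}=R_0=-A/\sqrt2$. The iteration reads $Y_{k+1}=\mathcal P_{\mathcal Y}(Y_k+W_k)$, where
$$W_k=a(I-\gamma J^*J)D_k-\gamma J^*R_k .$$
Set $W_{-1}=0$. As long as (8) applies, $\|D_{k+1}-\Pi W_k\|\le\eta\|W_k\|$ and $\|D_k-\Pi D_k\|\le\eta\|W_{k-1}\|$. Using $JD_k=R_k-R_{k-1}$ and $\gamma\le2$, we obtain
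$$R_{k+1}=(I-\gamma\mathcal B)\big((1+a)R_k-aR_{k-1}\big)+e_k,\qquad \|e_k\|\le\eta(\|W_k\|+\|W_{k-1}\|), \tag{9}$$
$$\|W_k\|\le a(1+\eta)\|W_{k-1}\|+2\|R_k\|. \tag{10}$$

The roots of (3) lie in the open unit disc when $-1/(1+2a)<\mu<1$. Our assumption on $\gamma$ ensures this, so $q_0<1$.

Fix $q_1\in(q_0,q)$. By compactness, the $k$-th powers of the companion matrices of (3) have norm at most $C_1q_1^k$, uniformly in $\mu$. Diagonalizing $\mathcal B$ in (9) gives
$$\|R_k\|\le C_1\Big(q_1^k\|A\|+\sum_{j<k}q_1^{k-1-j}\|e_j\|\Big). \tag{11}$$

Put $C_2=4C_1q/(q-q_1)$. Choose $\eta\in(0,1]$ with
$$a(1+\eta)\le q_1\qquad\text{and}\qquad 2\eta C_2\le q(q-q_1).$$
Then choose $\xi_0$ with $\xi_0\varrho>2C_2/(1-q)$.

We show by induction that $\|W_k\|\le C_2q^k\|A\|$. Suppose this holds for all indices below $k$. Then all points used so far are within $2C_2/(1-q)$ of $Y_0$, so (8) applies to them. Inequality (11) gives $\|R_k\|\le2C_1q^k\|A\|$, and (10) then gives the bound for $W_k$.

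Consequently $\|D_{k+1}\|\le2C_2q^k\|A\|$. The iterates converge to a point $Y^\star$ of the closed set $\mathcal Y$, and the stated bound holds with $C=2C_2/(1-q)$. Since $R_k\to0$, we also have $Y^\star\in\mathcal X$. ∎

## D Proof of the landscape threshold

**Part (i).** We move along a level set, a device also used by Laurent and von Brecht (2018). Let $(S,L)$ be a local minimizer, let $E$ be the support of $S$, and put $R=A-L-S$. Write $L=UV^\top$ with $U,V\in\mathbb R^{n\times r}$.

Then $(U,V,S)$ locally minimizes $\|A-UV^\top-S\|^2$ subject to $S\in\mathbb R^E$. So $R$ vanishes on $E$, and $U^\top R=0$ and $RV=0$.

Suppose $R_{ij}\ne0$. The position $(i,j)$ cannot be added to $E$, so its row or its column already has $s$ entries in $E$. By symmetry, assume it is the column. The set $N=\{l:(l,j)\notin E\}$ has size $n-s\le r$.

The vector $Re_j$ is non-zero, supported on $N$, and annihilated by $U^\top$. So $\operatorname{rank}U_N<r$, and $U_Nz=0$ for some $z\ne0$.

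Replace $V$ by $V+te_jz^\top$ and $S$ by $S-tUze_j^\top\in\mathbb R^E$. The residual is unchanged, so for small $t\neq0$ the new point is also a local minimizer. Hence $R(V+te_jz^\top)=0$. This forces $Re_j=0$, a contradiction.

**Part (ii).** Since $2(r+1)\le n$, some $(r+1)$-regular bipartite graph on $n+n$ vertices contains the complete block $[r+1]^2$. Its complement is regular, and hence a union of perfect matchings. Add some of these matchings to reach degree $n-s$, and let $E$ be the complement of the result. Then $E$ has exactly $s$ entries in every line and avoids $[r+1]^2$.

Let $S$ be the indicator matrix of $E$, and set
$$L=\sum_{i\le r}e_ie_i^\top,\qquad A=L+S+\tfrac14e_{r+1}e_{r+1}^\top.$$
Every point of $\mathcal Y$ near $(S,L)$ has a sparse part with support $E$. The leading $(r+1)\times(r+1)$ block of $A$ is at distance $1/4$ from the matrices of rank at most $r$. So $(S,L)$ is a local minimizer with residual $1/4$.

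A step of Algorithm 1 from this point adds $\frac\gamma8e_{r+1}e_{r+1}^\top$ to both components. Since $\gamma/8<1$, both projections remove it. ∎
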